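# Connected Components Control All Cuts of Mutual Nearest-Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the mutual $k$-nearest-neighbor graph of a random sample is cut into clusters. Does a cut with few edges say anything about the underlying distribution? We show that it does, for every distribution without distance ties on any separable metric space, and simultaneously for all partitions of the sample. Each partition extends to the underlying space, and its cut grows by at most a factor $1+O(\delta)$ and an additive term $O(Mk\log n/\delta)$. Here $M$ is the number of parts plus the number of connected components on a small subsample, and all constants are universal. As a consequence we obtain the optimal sampling error $\sqrt{\log n/k}$ for Cheeger constants of neighborhood graphs, and a significance test for clusters. For the symmetric $k$-nearest-neighbor graph the corresponding statement is false.

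## 1 Introduction

Graph-based clustering replaces a distribution by a neighborhood graph on a sample, and then looks for a partition that cuts few edges. Maier et al. (2007) analyzed the simplest case, cluster identification, in which the clusters are separated and should appear as connected components. They presented it as a first step towards finite sample results that adapt to the distribution and remain meaningful in high dimensions. They also pointed to three things their analysis leaves out: noise between the clusters, a description of clusters that needs few geometric assumptions, and a test of significance.

In this article we show that their first step controls the general problem. The difficulty is that an algorithm chooses among exponentially many partitions, so a small cut might be an accident of the sample. We prove that the extent of such accidents is bounded by a number of connected components. Let $\sqrt{\log n/k}\le\delta\le c$. With high probability, for *every* set $A$ of sample points there is a subset $U$ of the underlying space, of matching size, such that
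$$
\operatorname{cut}(U)\ \le\ (1+C\delta)\,e(A)+C\,\frac{Mk\log n}{\delta}. \tag{1}
$$
Here $e(A)$ counts the edges of the mutual kNN graph that leave $A$, and $\operatorname{cut}(U)$ is its population counterpart. The number $M$ counts connected components on subsamples of about $\delta n/\sqrt{k\log n}$ points. The bound has the form of a relative deviation inequality in learning theory, with $M$ in place of the VC dimension. The precise statements are Theorems 9 and 11.

Earlier results are of three kinds. The first kind assumes a density on a domain or manifold of fixed dimension. Maier et al. (2013) treat a fixed cut, and Arias-Castro et al. (2012) a class of regular cuts. Consistency of optimal cuts is due to García Trillos et al. (2016) and Müller and Penrose (2020), and rates to García Trillos et al. (2022). These last three proofs compare the sample with the distribution at a scale below the neighborhood radius, so $k$ must be exponential in the dimension. For eigenvalues, Divol (2026) obtains relative errors under doubling and Poincaré conditions.

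The second kind needs no geometry, but has an additive error proportional to the total number of edges. See Goldreich et al. (1998) for dense graphs, Bender and Krauthgamer (2026), He (2026) and Bei and Wu (2026) for the optimal dense rate, and Feige and Schechtman (2002) and Barak et al. (2011) for sparse graphs. Good cuts of $d$-dimensional data contain only a fraction $(k/n)^{1/d}$ of the edges, so for moderate $k$ these errors exceed the cuts themselves.

The third kind uses connectivity. Karger (1999) showed that sampling *edges* from a well connected graph preserves all cuts multiplicatively. Censor-Hillel et al. (2017) showed that sampling vertices preserves vertex connectivity. Both bounds depend on the size of the host graph, which in our setting is infinite. Theorem 9 can be read as a counterpart of Karger's theorem for sampling vertices. To our knowledge it is the first relative bound for all cuts of a neighborhood graph that needs no geometric assumption.

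We now fix the notation. Let $\mu$ be a Borel probability measure on a separable metric space $\Omega$. Our only standing assumption is that every sphere, including every single point, has measure zero. The points $X_1,\dots,X_n$ are drawn i.i.d. from $\mu$, and we put $\nu=n\mu$ and $\hat\nu=\sum_i\delta_{X_i}$. We consider three graphs on the sample:

- the mutual graph $G_{\rm mut}(n,k)$, which joins two points if each is among the $k$ nearest neighbors of the other;
- the symmetric graph $G_{\rm sym}(n,k)$, which requires this in at least one direction;
- the graph with edge weights $W(X_i,X_j)$, for a symmetric measurable *kernel* $W:\Omega^2\to[0,1]$. The $\varepsilon$-neighborhood graph is an example.

For signed measures we write $W\alpha(x)=\int W(x,y)\,d\alpha(y)$, $\langle\alpha,\beta\rangle=\int W\alpha\,d\beta$ and $\alpha(\varphi)=\int\varphi\,d\alpha$. The *degree* is $\deg=W\nu$. The population and sample cuts are
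$$
\operatorname{cut}(U)=\langle 1_U\nu,1_{U^c}\nu\rangle,\qquad \widehat{\operatorname{cut}}(A)=\langle 1_A\hat\nu,1_{A^c}\hat\nu\rangle .
$$
The letters $C$ and $c$ denote positive universal constants whose values may change. All sets and maps are measurable.

## 2 The effective number of clusters

Fix a kernel $W$ and a resolution $8\le s\le n$. The *effective number of clusters* is
$$
N(s)=\sup_{P}\ \sum_j\Big(\min\Big\{\frac{\nu(P_j)}{s},1\Big\}-\frac{\operatorname{cut}(P_j)}{s^2}\Big),
$$
where $P$ ranges over the finite partitions of $\Omega$. Thus a set counts as a cluster if it holds $s$ points and is left by far fewer than $s^2$ edges. Always $1\le N(s)\le n/s$.

### 2.1 Bounds on the effective number of clusters

The first bound holds for every distribution. It is the link to cluster identification.

**Proposition 1 (Components of a subsample).** *Let $W$ take values in $\{0,1\}$ and let $s\le n/10$. Let $M$ be the number of connected components of the graph of $W$ on $\lceil n/s\rceil$ independent points. Then $N(s)\le 2\,\mathrm E M$ and $\mathrm P(M\ge N(s)/50)\ge 1/1500$.*

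*Proof.* Fix a partition, and put $S=\sum_j\min\{\nu(P_j)/s,1\}$ and $Q=\sum_j\operatorname{cut}(P_j)/s^2$. Let $Y$ count the occupied parts and $Z$ the edges between different parts. Then $M\ge Y-Z$, and
$$
0.63\,S\le \mathrm EY\le1.1\,S,\qquad \mathrm EZ\le0.55\,Q .
$$
This gives the first claim. Now choose the partition with $S-Q\ge\max\{1,N(s)/2\}$. Then $\mathrm E(Y-Z)\ge0.08S$. Occupancy indicators are negatively correlated, so $\mathrm EY^2\le \mathrm EY+(\mathrm EY)^2\le2.31S^2$. By Cauchy–Schwarz, $\mathrm P(Y-Z\ge0.04S)\ge0.04^2/2.31$. □

Geometric information gives sharper bounds. Call a set $S\subseteq\Omega$ *$s$-solid* if
$$
\langle1_U\nu,1_{S\setminus U}\nu\rangle\ge s\min\{\nu(U),\nu(S\setminus U),s\}\quad\text{for all }U\subseteq S .
$$

**Proposition 2 (Solid clusters with noise).**

*(a) If $\Omega$ is the disjoint union of $s$-solid sets $S_1,\dots,S_m$ and an arbitrary set $S_0$, then $N(s)\le m+\nu(S_0)/s$.*

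*(b) Let $S$ be connected. Suppose that $W=1$ on all pairs in $S$ at distance at most $z$, and that $\nu(S\cap B(x,z/2))\ge2s$ for all $x\in S$. Then $S$ is $s$-solid.*

*Proof.* (a) The term of $P_j$ in the definition of $N(s)$ is at most $\nu(P_j\cap S_0)/s$ plus the sum of the corresponding terms of the sets $P_j\cap S_i$, with cuts taken inside $S_i$. Each such term is at most $1$. It is at most $0$ unless $P_j$ contains more than half of $S_i$.

(b) The fraction of $S\cap B(x,z/2)$ that lies in $U$ is continuous in $x\in S$. If it equals $1/2$ somewhere, that ball contributes at least $s^2$ to the cut. Otherwise we may assume by symmetry that it is always below $1/2$. Then every point of $U$ has neighbors of mass at least $s$ in $S\setminus U$. □

Consider $m$ smooth clusters with densities bounded above and below, as in Maier et al. (2007), and a local neighborhood kernel of degree about $k$. Proposition 2 gives $N(ak)\le m$, where $a>0$ depends on the geometry and the densities. The next example shows that high dimension does not by itself make $a$ small. It covers the uniform distribution on spheres and flat tori of every dimension.

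**Proposition 3 (Homogeneous spaces).** *Let a compact connected group act continuously and transitively on $\Omega$, preserving $\mu$ and a $\{0,1\}$-valued kernel of degree $k$. Then $\Omega$ is $(k/8)$-solid.*

*Proof.* Let $\lambda$ be the Haar probability measure, fix $o\in\Omega$, and let $0<p=\mu(U)\le1/2$. The function $\phi(h)=\lambda\{g: go\in U,\ gho\notin U\}$ is continuous. It satisfies $\phi(hh')\le\phi(h)+\phi(h')$, $\phi\le p$ and $\int(p-\phi)\,d\lambda=p^2$. Hence $\lambda\{\phi\le p/4\}\le4p/3<1$.

Kemperman (1964) proved that $\lambda(AB)\ge\min\{1,\lambda(A)+\lambda(B)\}$ for nonempty compact sets $A,B$. For $0<\tau\le p/4$, apply this to the $\lfloor p/(4\tau)\rfloor$-fold product of $\{\phi\le\tau\}$. We get $\lambda\{\phi\le\tau\}\le11\tau$. With $\tau=\min\{p/4,k/(22n)\}$,
$$
\operatorname{cut}(U)=n^2\!\int W(o,ho)\phi(h)\,d\lambda(h)\ge\frac{nk\tau}2\ge\frac k8\min\Big\{\nu(U),\frac k8\Big\}.\qquad\square
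$$

### 2.2 Covering the partitions with small cut

Let $2\le r\le n$. A *labeling* is a map $u:\Omega\to\{1,\dots,r\}$. We write $u_l$ for the set $\{u=l\}$ and for its indicator, and put $\operatorname{Cut}(u)=\sum_l\operatorname{cut}(u_l)$. We measure distances with the weight $\omega=\deg+s$:
$$
\Delta(u,v)=\nu(\omega1_{u\ne v}).
$$
The sample versions $\widehat{\operatorname{Cut}}$ and $\hat\Delta$ use $\hat\nu$ in place of $\nu$, with the same function $\omega$.

Let $L=\{\deg<s/4\}$. Split $L$ into pieces of mass at most $s$ and take $L^c$ as one further part. This shows that $N(s)\ge\nu(L)/(2s)$. Therefore
$$
\nu(\omega1_L)\le\tfrac52s^2N(s),\qquad \omega\le5\deg\ \text{ on }L^c. \tag{2}
$$

The following proposition takes the place of Karger's bound on the number of small cuts. The choice of centers is borrowed from Mettu and Plaxton (2003), and the tree estimate is a moat-growing argument as in Goemans and Williamson (1995).

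**Proposition 4 (Covering).** *Let $T\ge s^2N(s)$. There is a family $\mathcal N_T$ of at most $\exp(CTs^{-2}\log n)$ labelings with $\operatorname{Cut}\le T$ such that every labeling with $\operatorname{Cut}\le T$ is within distance $312T$ of a member.*

*Proof.* It suffices to bound the size of any finite family $\mathcal H$ of such labelings with pairwise distances above $312T$, since a maximal family is then a cover. Let $D(x,y)$ be the fraction of $u\in\mathcal H$ with $u(x)\neq u(y)$. This is a pseudometric with finitely many equivalence classes, and $\iint WD\,d\nu\,d\nu\le T$.

*Centers.* Let $\rho(x)\le1$ be the smallest radius at which the closed $D$-ball around $x$ has mass at least $s/8$. For $x\notin L$, at least half of the degree of $x$ comes from points at distance $\rho(x)$ or more. With (2) this gives $\nu(\rho\omega)\le10T+\frac52T\le13T$.

Repeatedly choose a remaining point $z$ with smallest $\rho(z)$ as a center, and remove all remaining $x$ with $D(x,z)\le4\rho(x)$, setting $\pi(x)=z$. Distinct centers satisfy
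$$
D(z,z')>4\max\{\rho(z),\rho(z')\}. \tag{3}
$$
Their balls are disjoint, so the set $Z$ of centers has at most $8n/s\le n$ elements. Moreover $\int D(x,\pi(x))\,\omega(x)\,d\nu(x)\le52T$.

*A short tree.* We claim that $Z$ has a spanning tree of $D$-length at most $80T/s^2$. We may assume $|Z|\ge2$. For $0\le\tau<1/2$, join centers at distance at most $2\tau$, and let $m(\tau)$ be the number of resulting classes $S$. The sets $U_S=\{x:D(x,S)\le\tau\}$ are disjoint. A pair $(x,y)$ lies in some $U_S\times U_S^c$ only if $D(x,Z)\le\tau<D(x,Z)+D(x,y)$. Hence
$$
\int_0^{1/2}\sum_S\operatorname{cut}(U_S)\,d\tau\le T .
$$
Call a class *full* if it contains a center with $\rho(z)\le\tau$, and let $m'(\tau)$ count the full classes. A full class has $\nu(U_S)\ge s/8$. Use these sets and the complement of their union as a partition in the definition of $N(s)$. This gives
$$
m'(\tau)\le8N(s)+16s^{-2}\sum_S\operatorname{cut}(U_S),
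$$
and so $\int_0^{1/2} m'\le20T/s^2$.

By (3), a class that is not full is a singleton $\{z\}$ with $\tau<\rho(z)$. The same singleton is a full class for all $\tau\in[\rho(z),2\rho(z)]\subset[0,1/2)$. Thus $\int m\le2\int m'$. The minimum spanning tree has length $2\int_0^{1/2}(m-1)$, which proves the claim.

*Counting.* By Markov's inequality, at least a third of the $u\in\mathcal H$ satisfy $\Delta(u,u\circ\pi)\le156T$ and change their label along at most $240T/s^2$ tree edges. No two of these agree on $Z$, since they would then be within distance $312T$. A restriction to $Z$ is determined by the label of a root, the edges at which the label changes, and the new labels. Hence $|\mathcal H|\le3n^{1+480T/s^2}$. □

## 3 From sample partitions to population partitions

The cover is coarse: replacing a labeling by a nearby member can change its cut by a constant factor. In this section we first treat the members, and then recover the full accuracy in a neighborhood of each. We assume throughout that
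$$
\deg\le k,\qquad s\le k\le n,\qquad 2\le r\le n,\qquad \delta:=\frac{\sqrt{k\log n}}{s}\le c_0 . \tag{4}
$$
The universal constant $c_0$ is chosen last, and we use freely that $C\delta$ is small. Since $\delta^2s\ge\log n$, both $s/\log n$ and $n$ are large. The abbreviation *w.h.p.* means with probability at least $1-Cn^{-4}$.

Fix a set $E\subseteq\Omega$ and a level $T\ge rs^2$, and put $t=Ts^{-2}\log n$. Then
$$
kt=\delta^2T,\qquad t\ge r\log n,\qquad \delta T\ge1 .
$$
A family is *small* if it is deterministic and has at most $e^{Ct}$ members. For a small family of functions with $|\varphi|\le Ck$, Bernstein's inequality and a union bound give, w.h.p. for all members,
$$
|(\hat\nu-\nu)(\varphi)|\le C\big(\sqrt{kt\,\nu(|\varphi|)}+kt\big)\le C\delta\,\big(\nu(|\varphi|)+T\big). \tag{5}
$$

### 3.1 Fixed partitions

For a sum $\lambda$ of unit point masses, let $B_\lambda=\{W\lambda>5\omega\}$. Call $\lambda$ *regular* if $\lambda(B_\lambda)=0$ and $\nu(B_\lambda)\le n^{-3}$. Let $\hat\nu'=\sum_i\delta_{X_i'}$ come from an independent second sample.

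**Proposition 5 (Degrees).** *W.h.p. $\hat\nu+\hat\nu'$ is regular, and hence so is $\hat\nu$.*

*Proof.* Fix $x$. A sum of at most $2n$ independent copies of $W(x,X_1)$ exceeds $5\omega(x)-1$ with probability at most
$$
\exp\big(2(e-1)\deg(x)-5\omega(x)+1\big)\le e^{-4s}\le n^{-20}.
$$
Apply this conditionally at each of the $2n$ points, and use Markov's inequality for $\nu(B_{\hat\nu+\hat\nu'})$. □

For a labeling $f$ of the sample and a labeling $h$ of $\Omega$, put
$$
\operatorname{mix}(f,h)=\sum_i\int W(X_i,y)\,1_{f(X_i)\ne h(y)}\,d\nu(y).
$$
This is the expected weight of the disagreeing edges between the sample and a fresh sample labeled by $h$.

**Proposition 6 (Fixed labelings).** *Given a small family of labelings with $\operatorname{Cut}\le T$, w.h.p. every member $u$ satisfies*
$$
|\operatorname{mix}(u,u)-\operatorname{Cut}(u)|\le C\delta T,\qquad\sum_l|\widehat{\operatorname{cut}}(u_l)-\operatorname{cut}(u_l)|\le C\delta T,
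$$
*and $|(\hat\nu-\nu)(u_lw)|\le C\delta(\hat\nu(u_l)+T/s)$ for all $l$ and $w\in\{1,1_E\}$.*

*Proof.* The first claim is an instance of (5), and it implies $\operatorname{mix}(u,u)\le2T$. For the last claim apply (5) to $su_lw$. The case $w=1$ shows that $\nu(u_l)\le2\hat\nu(u_l)+T/s$, which gives the stated form.

For the second claim fix signs $\beta\in\{\pm1\}^r$ and put
$$
Q(x,y)=W(x,y)1_{u(x)\ne u(y)}(\beta_{u(x)}+\beta_{u(y)}),\qquad Y_i=\sum_{j<i}Q(X_i,X_j).
$$
Then $\sum_l\beta_l\widehat{\operatorname{cut}}(u_l)=\sum_iY_i$. Let $Y_i'=Y_i$ if $\sum_{j<i}W(X_i,X_j)\le10k$, and $Y_i'=0$ otherwise. Let $m_i$ be the conditional mean of $Y_i'$ given $X_1,\dots,X_{i-1}$. If $\hat\nu$ is regular, then $Y_i'=Y_i$ and $|m_i-\sum_{j<i}Q\mu(X_j)|\le2n^{-3}$ for all $i$.

The martingale $\sum_i(Y_i'-m_i)$ has increments bounded by $b=40k$. Its predictable variation is at most $40k\operatorname{mix}(u,u)$, hence at most $v=80kT$ when the first claim holds. By the inequality of Freedman (1975), the probability that it exceeds $x$ in absolute value while the variation is at most $v$ is at most $2\exp(-x^2/(2v+2bx))$. We take $x=C\delta T$, for which the exponent is a large multiple of $t$.

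Finally, $\sum_j(n-j)Q\mu(X_j)$ is a sum of independent terms bounded by $2k$, with total absolute mean at most $T$. Its mean is $(1-1/n)\sum_l\beta_l\operatorname{cut}(u_l)$. Bernstein's inequality bounds its deviation by $C\delta T$ with the same kind of probability. A union bound over $u$ and $\beta$ finishes the proof. □

### 3.2 Partitions close to a fixed one

Put $K=10^4$ and $V=6KT$. For a positive measure $\lambda$, let $\mathcal Z(\lambda)$ be the set of tuples $\zeta=(\zeta_1,\dots,\zeta_r)$ of signed measures with
$$
|\zeta_l|\le\nu+\lambda,\qquad\sum_l|\zeta_l|(\omega)\le V .
$$
We write $W\zeta=(W\zeta_1,\dots,W\zeta_r)$. The point of the next proposition is that $\zeta$ may be supported on the sample itself. The suprema in its proof can be restricted to countable dense sets, so they are measurable.

**Proposition 7 (Local perturbations).** *Let $\Psi$ be a small family of functions $\psi:\Omega\times\mathbb R^r\to\mathbb R$ with $\psi(x,0)=0$ and $|\psi(x,v)-\psi(x,v')|\le\|v-v'\|_\infty$. W.h.p., all functions $\varphi(x)=\psi(x,W\zeta(x))$ with $\psi\in\Psi$ and $\zeta\in\mathcal Z(\hat\nu)$ satisfy $|(\hat\nu-\nu)(\varphi)|\le C\delta T$.*

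*Proof.* *Symmetrization.* Suppose that $\hat\nu$ is regular. Then $|\varphi|\le11k$ outside $B_{\hat\nu}$, $|\varphi|\le2n$ everywhere, and $\nu(|\varphi|)\le V$. Thus $\nu(\varphi^2)\le CkT\le C\delta^2T^2$. Given the first sample and any such $\varphi$, Chebyshev's inequality shows that $|(\hat\nu'-\nu)(\varphi)|\le C\delta T$ with probability at least $1/2$. At the cost of a factor $2$ in probability, it therefore suffices to bound $|(\hat\nu-\hat\nu')(\varphi)|$.

We do so for the larger class $\mathcal Z(\lambda)$ with $\lambda=\hat\nu+\hat\nu'$. This class is unchanged when $X_i$ and $X_i'$ are exchanged. So we may insert independent uniform signs $\sigma_i$, and condition on the two samples with $\lambda$ regular. It remains to bound
$$
R=\sup_{\zeta\in\mathcal Z(\lambda)}\sum_i\sigma_i\,\psi(X_i,W\zeta(X_i))
$$
for $\psi\in\Psi\cup(-\Psi)$. The sums over the points $X_i'$ are treated identically.

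*Expectation.* The vector contraction inequality of Maurer (2016) states that, for $1$-Lipschitz functions $\psi_i$ on Euclidean space and independent signs $\sigma_{il}$,
$$
\mathrm E\sup_v\sum_i\sigma_i\psi_i(v_i)\le\sqrt2\,\mathrm E\sup_v\sum_{i,l}\sigma_{il}v_{il}.
$$
Hence $\mathrm ER\le\sqrt2\,\mathrm E\sup_\zeta\sum_l\zeta_l(S_l)$, where $S_l(y)=\sum_i\sigma_{il}W(X_i,y)$. For $y\notin B_\lambda$, Hoeffding's inequality gives
$$
\mathrm P\big(|S_l(y)|>7\delta\omega(y)\big)\le2e^{-4.9\,\delta^2\omega(y)}\le2n^{-4}.
$$
Also $|S_l|\le n$, $(\nu+\lambda)(\Omega)=3n$ and $(\nu+\lambda)(B_\lambda)\le n^{-3}$. It follows that $\mathrm ER\le\sqrt2\,(7\delta V+7rn^{-2})\le C\delta T$.

*Concentration.* For every $\zeta\in\mathcal Z(\lambda)$,
$$
\sum_i\varphi(X_i)^2\le11k\sum_l|\zeta_l|(W\lambda)\le11k(5V+2rn^{-2})\le CkT .
$$
Thus $R$ is a convex function of the signs with Lipschitz constant $C\sqrt{kT}$. The concentration inequality for such functions (Boucheron et al., 2013, Theorem 6.10) gives $\mathrm P(R>\mathrm ER+x)\le\exp(-cx^2/(kT))$. Take $x=C\delta T$ and a union bound over $\psi$. □

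We now construct the population partition. The cut is quadratic in the labeling, so the linear functionals that we have to match depend on the partition we are looking for. A fixed point argument resolves this.

**Proposition 8 (Local extension).** *Let $T\ge(N(s)+r)s^2$. W.h.p. the following holds. For every $u\in\mathcal N_T$ and every labeling $f$ of the sample with $\hat\Delta(f,u)\le KT$, there is a labeling $h$ of $\Omega$ such that*
$$
\sum_l|\operatorname{cut}(h_l)-\widehat{\operatorname{cut}}(f_l)|\le C\delta T,\qquad|\operatorname{mix}(f,h)-\widehat{\operatorname{Cut}}(f)|\le C\delta T, \tag{6}
$$
$$
|\nu(h_lw)-\hat\nu(f_lw)|\le C\delta\big(\hat\nu(f_l)+T/s\big)\quad\text{for all }l\text{ and }w\in\{1,1_E\}. \tag{7}
$$

*Proof.* We work on the event that $\hat\nu$ is regular and that (5) and Propositions 6 and 7 hold for the small families named below. None of these families depends on $f$.

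Put $\hat\alpha_l=(f_l-u_l)\hat\nu$, so that $\sum_l|\hat\alpha_l|(\omega)\le2KT$. A *soft labeling* is a map $F$ from $\Omega$ to the probability simplex in $\mathbb R^r$. Put $\alpha_l^F=(F_l-u_l)\nu$. Then
$$
\sum_l|\alpha_l^F|(\omega)=2\sum_l\alpha_l^F\big(\omega(1-u_l)\big), \tag{8}
$$
and the same identity holds for $\hat\alpha$. Let $\mathcal K$ be the set of soft labelings for which (8) is at most $4KT$. Define the test functions
$$
(g_{l1},\dots,g_{l6})=\Big(\omega(1-u_l),\ \ s,\ \ s1_E,\ \ W\big((1-2u_l)\nu\big),\ \ W\hat\alpha_l,\ \ W\alpha_l^F\Big)
$$
and the gap
$$
G(F,F')=\sum_{l,j}\big|(\hat\alpha_l-\alpha_l^{F'})(g_{lj})\big| .
$$

*Step 1: for each $F\in\mathcal K$ there is $F'\in\mathcal K$ with $G(F,F')\le C\delta T$.*

Fix $\beta\in[-1,1]^{6r}$ and write $g_l=\sum_j\beta_{lj}g_{lj}=b_l+W\zeta_l$. Here $b_l$ collects the first four terms, so $|b_l|\le3\omega$. The tuple with entries $\zeta_l=\beta_{l5}\hat\alpha_l+\beta_{l6}\alpha_l^F$ lies in $\mathcal Z(\hat\nu)$. Consider the nonnegative function
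$$
\Phi(x)=\max_lg_l(x)-g_{u(x)}(x)=\varphi_0(x)+\psi_1(x,W\zeta(x))-\psi_2(x,W\zeta(x)),
$$
where
$$
\varphi_0(x)=\max_lb_l(x)-b_{u(x)}(x),\quad\psi_1(x,v)=\max_l(b_l(x)+v_l)-\max_lb_l(x),\quad\psi_2(x,v)=v_{u(x)} .
$$
If $u$ ranges over $\mathcal N_T$ and the coefficients of $b$ over a grid of mesh $n^{-2}$, these functions form small families. Note that $\nu(\varphi_0)\le\nu(\Phi)+2V$. So (5) and Proposition 7 give
$$
(\hat\nu-\nu)(\Phi)\le C\delta\big(\nu(\Phi)+T\big). \tag{9}
$$
Rounding to the grid changes $\nu(\Phi)$ and $\hat\nu(\Phi)$ by at most a constant, so (9) holds for all $\beta$.

Let $y=\sum_l\hat\alpha_l(g_l)$. By the definition of $\Phi$ we have $y\le\hat\nu(\Phi)$. We also have $y\le CT$, because regularity gives $|g_l|\le9\omega$ at the sample points. The labeling $F'$ that picks a maximizer of $g_l(x)$ at each $x$ satisfies $\sum_l\alpha_l^{F'}(g_l)=\nu(\Phi)$. Either $\nu(\Phi)\ge y$, or $\nu(\Phi)\le CT$ and (9) gives $y-\nu(\Phi)\le C\delta T$. In both cases
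$$
\sum_{l,j}\beta_{lj}(\hat\alpha_l-\alpha_l^{F'})(g_{lj})\le C\delta T .
$$
As $F'$ ranges over all soft labelings, the vectors with entries $(\hat\alpha_l-\alpha_l^{F'})(g_{lj})$ form a compact convex subset of $\mathbb R^{6r}$. By the minimax theorem a single $F'$ works for all $\beta$, that is, $G(F,F')\le C\delta T$. The tests $g_{l1}$ and (8) show that $F'\in\mathcal K$.

*Step 2: there is a labeling $h\in\mathcal K$ with $G(h,h)\le C\delta T$.*

The set $\mathcal K$ is nonempty, convex and weakly compact in $L^2(\nu;\mathbb R^r)$. The operator with kernel $W$ is compact, so $G$ is jointly weakly continuous on pairs of soft labelings. Hence the correspondence
$$
F\mapsto\{F'\in\mathcal K:G(F,F')\le C\delta T\}
$$
has a closed graph and nonempty convex values. On a compact convex subset of a locally convex space, such a correspondence has a fixed point (Glicksberg, 1952). Since $\nu$ has no atoms, Lyapunov's convexity theorem shows that labelings are weakly dense among soft labelings. We thus obtain a labeling $h$ with $G(h,h)\le2C\delta T$. As before, $h\in\mathcal K$.

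*Step 3: $h$ satisfies (6) and (7).*

Write $\alpha=\alpha^h$. For $\zeta=\alpha$ and for $\zeta=\hat\alpha$ we have
$$
\sum_l\big|\langle\zeta_l,(1-2u_l)(\hat\nu-\nu)\rangle\big|\le C\delta T. \tag{10}
$$
To see this, absorb the sign of each term into $\zeta_l$. The sum is then $\hat\nu-\nu$ applied to $W(\sum_l\zeta_l)-2\psi_2(\cdot,W\zeta)$. Proposition 7 covers the second part. It also covers the first, with $\psi(x,v)=v_1$ and the tuple $(\frac12\sum_l\zeta_l,0,\dots,0)\in\mathcal Z(\hat\nu)$.

Now expand around $u$:
$$
\begin{aligned}
\operatorname{cut}(h_l)&=\operatorname{cut}(u_l)+\langle\alpha_l,(1-2u_l)\nu\rangle-\langle\alpha_l,\alpha_l\rangle,\\
\widehat{\operatorname{cut}}(f_l)&=\widehat{\operatorname{cut}}(u_l)+\langle\hat\alpha_l,(1-2u_l)\hat\nu\rangle-\langle\hat\alpha_l,\hat\alpha_l\rangle,\\
\operatorname{mix}(f,h)&=\operatorname{mix}(u,u)+\sum_l\Big(\tfrac12\langle\hat\alpha_l,(1-2u_l)\nu\rangle+\tfrac12\langle\alpha_l,(1-2u_l)\hat\nu\rangle-\langle\alpha_l,\hat\alpha_l\rangle\Big).
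\end{aligned}
$$
Corresponding terms agree up to errors whose absolute values sum to at most $C\delta T$. For the constant terms this is Proposition 6. For the linear terms it follows from (10) and the tests $g_{l4}$. For the quadratic terms it follows from the tests $g_{l5}$ and $g_{l6}$. This proves (6). Finally, (7) follows from Proposition 6, the tests $g_{l2}$ and $g_{l3}$, and the inequality $\hat\nu(u_l)\le\hat\nu(f_l)+KT/s$. □

## 4 Bounds for all partitions

It remains to show that every sample partition with a small cut is close to a member of the cover. This follows from Proposition 8 itself, by descent on the level.

**Theorem 9 (Extension of all partitions).** *Assume (4) and fix $E\subseteq\Omega$. With probability at least $1-n^{-3}$, for every labeling $f$ of the sample with $r$ labels there is a labeling $h$ of $\Omega$ that satisfies (6) and (7) with*
$$
T=\widehat{\operatorname{Cut}}(f)+(N(s)+r)s^2 .
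$$
*In particular,*
$$
\sum_l\big|\operatorname{cut}(h_l)-\widehat{\operatorname{cut}}(f_l)\big|\ \le\ C\delta\,\widehat{\operatorname{Cut}}(f)+C\,\frac{(N(s)+r)\,k\log n}{\delta}.
$$

*Proof.* Let $T_0=(N(s)+r)s^2$. Consider the levels $T_0,2T_0,4T_0,\dots$, up to the first that is at least $nk$. There are at most $C\log n$ of them. With the stated probability, $\hat\nu$ is regular and Propositions 6 and 8 hold at all levels. By (2) and (5) we may also assume that $\hat\nu(\omega1_L)\le6T_0$.

Given $f$, let $T$ be the smallest level at which $\hat\Delta(f,u)\le KT$ for some $u\in\mathcal N_T$. The top level qualifies because $\omega\le2k$. Let $h$ be given by Proposition 8. It suffices to prove that $T\le\max\{T_0,4\widehat{\operatorname{Cut}}(f)\}$.

Suppose not. Then $T'=T/2$ is a level, and (6) shows that both $\operatorname{Cut}(h)$ and $\operatorname{mix}(f,h)$ are at most $T/4+C\delta T\le T'$. Choose $u'\in\mathcal N_{T'}$ with $\Delta(h,u')\le312T'$. Integrate the inequality
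$$
1_{f(x)\ne u'(x)}\le1_{f(x)\ne h(y)}+1_{h(y)\ne u'(y)}+1_{u'(y)\ne u'(x)}
$$
against $W(x,y)\,d\hat\nu(x)\,d\nu(y)$. Using regularity for the middle term, we get
$$
\hat\nu(\deg\cdot1_{f\ne u'})\le\operatorname{mix}(f,h)+5\Delta(h,u')+n^{-2}+\operatorname{mix}(u',u')\le1564\,T'.
$$
By (2), $\hat\Delta(f,u')\le5\cdot1564\,T'+6T_0\le KT'$. This contradicts the minimality of $T$. □

Taking $s=k$ and the trivial bound $N(s)\le n/s$ gives an additive error $Cnk\sqrt{\log n/k}$ for fixed $r$. This is a bound of the second kind described in the introduction. When $N(s)$ is bounded, the additive term depends on $n$ only through a logarithm. The converse direction, from a fixed partition of $\Omega$ to the sample, is Proposition 6.

As a first application, let
$$
H=\inf_{0<\nu(U)\le n/2}\frac{\operatorname{cut}(U)}{\nu(U)}
$$
be the Cheeger constant of the kernel, and let $\hat H$ be that of the sample graph.

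**Corollary 10 (Cheeger constants).** *Assume (4), that $\Omega$ is $s$-solid, and that $H\le s/8$. Then $|\hat H/H-1|\le C\delta$ with probability at least $1-n^{-2}$.*

*Proof.* Choose $U$ with $\nu(U)\le n/2$ and ratio at most $(1+\delta)H<s$. Solidity forces $s^2\le\operatorname{cut}(U)\le s\nu(U)$. Proposition 6 with $T=2\operatorname{cut}(U)$ gives $\hat H\le(1+C\delta)H\le s/4$.

Solidity also gives $N(s)=1$ and $\deg\ge s$ almost everywhere. So w.h.p. all sample degrees are at least $s/2$. An optimal set $A$ with $m\le n/2$ points then satisfies $m(s/2-m)\le\widehat{\operatorname{cut}}(A)\le sm/4$, whence $m\ge s/4$. Theorem 9 applies with $T=2\widehat{\operatorname{cut}}(A)+3s^2\le13sm$. It gives a set $U$ with
$$
\min\{\nu(U),\nu(U^c)\}\ge(1-C\delta)m\ge s/8 .
$$
By solidity $s^2\le8\operatorname{cut}(U)$, so (6) yields $\operatorname{cut}(U)\le(1+C\delta)\widehat{\operatorname{cut}}(A)$. Hence $H\le(1+C\delta)\hat H$. □

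Consider the $\varepsilon$-graph on a fixed closed connected $d$-manifold with uniform density and expected degree $\log n\ll k\ll n$. Proposition 2 allows $s$ of order $k$, and $H=O(\varepsilon k)$. The relative sampling error is therefore $O(\sqrt{\log n/k})$. The sampling terms in the lower bound of García Trillos et al. (2022, Theorem 2.2) are of order $(\log n/k)^{1/(d+2)}$ at best. Their theorem also covers the deterministic passage to the perimeter, which we do not address.

### 4.1 Mutual and symmetric kNN graphs

The population rank of $y$ as seen from $x$ is $R(x,y)=\nu(B(x,\operatorname{dist}(x,y)))$. The population version of the mutual graph is the kernel
$$
W_\kappa(x,y)=1\{R(x,y)\le\kappa\text{ and }R(y,x)\le\kappa\}.
$$
For each $x$, the rank $R(x,X_1)$ is uniform on $[0,n]$. So $W_\kappa$ has degree at most $\kappa$, *whatever the distribution*.

Sample ranks fluctuate, so we compare with the two values $k_\pm=k\pm10\sqrt{k\log n}$. Quantities that belong to $W_{k_\pm}$ carry the subscript $\pm$. Recall that $e(A)$ counts the edges of $G_{\rm mut}(n,k)$ that leave $A$.

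Split the sample, in order, into as many disjoint blocks of $\lceil n/s\rceil$ points as possible. Put $k'=\lfloor k-20\sqrt{k\log n}\rfloor$. Let $\hat M$ be the largest number of connected components that a block induces in $G_{\rm mut}(n,k')$.

**Theorem 11 (All cuts of $G_{\rm mut}(n,k)$).** *Let $0<s\le k\le n/10$, $2\le r\le n$ and $\delta=\sqrt{k\log n}/s\le c$. Fix a set $E$ and a partition $P_1,\dots,P_r$ of $\Omega$. With probability at least $1-n^{-2}$ the following statements hold.*

*(a) For every partition $A_1,\dots,A_r$ of the sample there is a partition $U_1,\dots,U_r$ of $\Omega$ such that, with $T=\sum_le(A_l)+(N_-(s)+r)s^2$,*
$$
\sum_l\big(\operatorname{cut}_-(U_l)-e(A_l)\big)_+\le C\delta T,\qquad\big|\nu(U_l\cap S)-|A_l\cap S|\big|\le C\delta\big(|A_l|+T/s\big)
$$
*for all $l$ and $S\in\{\Omega,E\}$. Moreover $\operatorname{mix}_-(A,U)\le\sum_le(A_l)+C\delta T$.*

*(b) $\sum_l(e(P_l)-\operatorname{cut}_+(P_l))_+\le C\delta\big(\sum_l\operatorname{cut}_+(P_l)+rs^2\big)$.*

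*(c) $N_-(s)\le50\hat M$.*

*Proof.* Given $X_i$, the ranks $R(X_i,X_j)$ for $j\ne i$ are independent and uniform on $[0,n]$, and they are ordered like the distances. By Chernoff's inequality, w.h.p. for every $i$ at most $k$ of them are below $k_-$ and at least $k$ are below $k_+$. Then $G_{\rm mut}(n,k)$ contains the graph of $W_{k_-}$ and is contained in that of $W_{k_+}$.

Now (a) follows from Theorem 9 for $W_{k_-}$. Part (b) follows from Proposition 6 for $W_{k_+}$, with degree bound $2k$.

In the same way, $G_{\rm mut}(n,k')$ is w.h.p. contained in the graph of $W_{k_-}$, so on each block it has at least as many components. There are at least $s/2$ independent blocks. By Proposition 1, the graph of $W_{k_-}$ has fewer than $N_-(s)/50$ components on all of them with probability at most $e^{-s/3000}\le n^{-4}$. □

Parts (a) and (c) give (1), with a right-hand side that can be computed from the data. This is a significance test of the kind proposed by Maier et al. (2007). A small observed cut certifies a bottleneck in the distribution, no matter which algorithm found it. The theorem also identifies clusters that are not separated.

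**Corollary 12 (Identification of two noisy clusters).** *In the setting of Theorem 11, let $n/3\le\nu(E)\le2n/3$. For a sufficiently large constant $C$, put*
$$
\Gamma=C\delta\big(\operatorname{cut}_+(E)+N_-(s)s^2\big),
$$
*and let $\max\{C\delta,\Gamma/(ns)\}\le\eta\le1/100$. Suppose that every $U$ with $n/5\le\nu(U)\le4n/5$ and $\operatorname{cut}_-(U)\le\operatorname{cut}_+(E)+\Gamma$ differs from $E$ or from $E^c$ by $\nu$-mass at most $\eta n$. Then, with probability at least $1-2n^{-2}$, every minimizer of $e(A)$ over $n/4\le|A|\le3n/4$ differs from $E$ or from $E^c$ in at most $4\eta n$ sample points.*

*Proof.* W.h.p. the sample points in $E$ form a feasible set, so (b) gives $e(A)\le\operatorname{cut}_+(E)+\Gamma/2$. Part (a) gives a set $U$ with $\operatorname{cut}_-(U)\le\operatorname{cut}_+(E)+\Gamma$ and all size errors at most $\eta n$. The hypothesis applies to $U$. The number of sample points at which $A$ and $E$ differ is $|A|-|A\cap E|+|A^c\cap E|$, which is within $3\eta n$ of $\nu(U\triangle E)$. □

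The symmetric graph behaves differently, because a single rare point can have a very large degree. Its population kernel is $1\{R(x,y)\le\kappa\text{ or }R(y,x)\le\kappa\}$.

**Proposition 13 (Failure for $G_{\rm sym}(n,k)$).** *For all large $n$ there is a distribution on a compact subset of a Euclidean space with the following properties. For $40\le\kappa\le n/10$, the symmetric kernel has $N(\kappa/5)\le2$, and $\operatorname{cut}(U)\ge n/4-1$ whenever $n/4\le\nu(U)\le3n/4$. Yet with probability at least $1/3$, the graph $G_{\rm sym}(n,k)$ has a bisection with at most $k(k+1)$ edges for every $k\le n/10$.*

*Proof.* Embed the circle $\mathbb R/n\mathbb Z$ by the tensor power
$$
\gamma(x)=\big(\cos(\pi x/n),\sin(\pi x/n)\big)^{\otimes2n^2}.
$$
The image lies on the unit sphere. Points at arc distance $z$ have squared distance $2-2\cos^{2n^2}(\pi z/n)$. This increases with $z$ and exceeds $1.9$ at $z=1$. Spread mass $1-1/n$ uniformly on the curve, and mass $1/n$ uniformly on the segment $\{a\gamma(0):0.05\le a\le0.1\}$.

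Every point of the segment is within distance $1.1$ of every point of the curve, and so has rank at most $3$ as seen from it. The segment has $\nu$-mass $1$, which gives the bound on $\operatorname{cut}(U)$. Points of the curve at arc distance at most $(\kappa-1)/2$ are joined. So Proposition 2, applied with the arc metric, gives $N(\kappa/5)\le2$.

With probability $(1-1/n)^n\ge1/3$ the sample misses the segment. Then every edge joins points that are at most $k$ apart in the cyclic order, and at most $k(k+1)$ edges leave any arc. □

Thus for $\log n\ll k\ll\sqrt n$, the analogue of Theorem 11(a) for the symmetric graph fails by a factor of order $n/k^2$.

## 5 Sharpness of the bounds

Both error terms of Theorem 9 are needed. The first example shows that the rate in Corollary 10 is optimal. The second shows that, for constant $\delta$, the additive term is optimal in the worst case up to the factor $\log n$.

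**Proposition 14 (Lower bounds).**

*(a) For the $\varepsilon$-graph of the uniform distribution on a circle, with degree $C\log n\le k\le n^{1/4}$, we have $\hat H\le(1-c\sqrt{\log n/k})H$ with probability tending to one.*

*(b) Let $n=mk/2+m/10$ with $k\ge C\log n$ and $m\to\infty$. There is a kernel of degree at most $k$ with $N(s)\le2m$ for $s\le k/4$, such that $\operatorname{cut}(U)\ge cmk$ whenever $n/4\le\nu(U)\le3n/4$. With probability tending to one, its sample graph has a set $A$ with $n/3\le|A|\le2n/3$ and $\widehat{\operatorname{cut}}(A)=0$.*

*Proof.* (a) Give the circle length $n$, so that points at distance at most $k/2$ are joined. Among sets of given measure, arcs minimize the cut (Baernstein and Taylor, 1976). Hence $H=k^2/(2n)$.

Put $\eta=c_1\sqrt{\log n/k}$ for a small constant $c_1$. With probability tending to one we can embed the sample in a Poisson process of intensity $1+\eta/10$. A window of length $k$ contains exactly $\lfloor(1-\eta)k\rfloor$ Poisson points with probability at least $ck^{-1/2}e^{-C\eta^2k}$, by Stirling's formula. Given this, the expected number of edges across its midpoint is at most $(1-\eta)^2k^2/8$. By Markov's inequality, the number is at most $(1-\eta)k^2/8$ with conditional probability at least $\eta$. For small $c_1$ and large $n$, the product of the two probabilities exceeds $n^{-1/3}$.

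There are at least $\sqrt n$ disjoint windows within distance $n^{3/4}$ of each of two antipodal points. With probability tending to one, both groups contain such a midpoint. Cutting there leaves at least $n/2-3n^{3/4}$ sample points on each side, so $\hat H\le(1-\eta/2)H$.

(b) Take $m$ cliques of $\nu$-mass $k/2$ each, and bridge points of total mass $m/10$. Distribute the bridges evenly over all ordered pairs of cliques, and join each bridge to all points of its pair. The bound on $N(s)$ follows from Proposition 2(a).

Given $U$, let $x_i$ be the minority mass in clique $i$. If $\sum_i x_i\ge m$, then $\operatorname{cut}(U)\ge mk/4$. Otherwise each side holds the majority in at least $m/5$ cliques. Then at least a quarter of the bridge mass joins cliques with opposite majorities. Each such bridge has neighbors of mass at least $k/4$ across the cut, so $\operatorname{cut}(U)\ge mk/160$.

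With probability tending to one, the sample contains at most $m/5$ bridges, and between $0.45k$ and $0.55k$ points of each clique. Take for $A$ the points of $\lfloor m/2\rfloor$ cliques that meet no sampled bridge. □

## 6 Conclusions and further work

For the mutual kNN graph, counting connected components on a subsample bounds the generalization error of all partitions at once. The argument uses no density, smoothness or dimension. The only property it needs is a bound on the degree, which the mutual graph has by construction. The symmetric graph lacks this property, and in high dimensions its cuts can misrepresent the distribution even when its population kernel is well connected.

Several points remain open. First, the constants are universal but large, so the test would need calibration before practical use. Second, the extension $U$ depends on $\mu$. The theorem certifies that it exists, and it would be useful to compute an equally accurate extension from the sample alone. Third, if the mutual graph leaves a constant fraction of the points isolated, then $N(s)$ is of order $n/s$ and our bound becomes an additive one. Finally, Proposition 14(b) leaves a gap of a factor $\log n$ in the additive term.
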